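# Generating Shared Randomness over an Arbitrarily Varying Channel with a State-Myopic Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-myopic encoder sees in advance a noisy copy of the state sequence that a jammer has chosen for an arbitrarily varying channel. Randomized codes for this channel consume shared randomness hidden from the jammer. We ask how much of this resource they can produce. We assume finite alphabets, no cost constraints, and a jammer that sees neither the encoder's observation nor the channel input or output. We give a single-letter characterization, with a strong converse, of the achievable pairs of message rate and fresh key rate. The region is governed by *pairs* of i.i.d. jamming laws that the encoder cannot tell apart, one attacking reliability and the other secrecy. We also determine the region under zero-rate feedback, which can be strictly larger. If the stochastic-encoder capacity is positive, the first region is achievable with no initial shared randomness. Key capacity equals message capacity when the observation is perfect or useless, but can exceed it in between. As a consequence, identification capacity can exceed transmission capacity.

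## I. Introduction

A jammer selects the state sequence $\mathbf s$ of a memoryless channel $W_{Y|X,S}$. Before transmitting, the encoder observes the output $\mathbf Z$ of a second memoryless channel $P_{Z|S}$ driven by $\mathbf s$. This is the arbitrarily varying channel (AVC) with a *state-myopic* encoder, introduced by Budkuley and Jaggi [1]. For sending messages, the noise in $\mathbf Z$ is a handicap. But that noise is also unknown to the jammer. We ask whether the two terminals can turn it into a shared key, the very resource on which randomized codes for AVCs depend.

The randomized coding capacity of this model was found in [1] as a min–max–min. It interpolates between the capacities for an oblivious encoder [2] and an omniscient encoder [3], and builds on results for i.i.d. states [4], [5]. Common randomness generation over ordinary AVCs was studied by Ahlswede and Csiszár [6]. Ahlswede and Cai [7] studied it for compound channels with an i.i.d. source at the encoder.

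The closest work on keys concerns wiretap channels whose state is i.i.d. with a known law. Khisti, Diggavi and Wornell [8] proved a lower bound on the key capacity, and showed it tight when the receiver also has the encoder's side information. Further inner bounds, tight in special cases, appear in [9]–[11]. We know of no matching converse that covers an eavesdropper who holds the hidden state behind the encoder's observation. With adversarial states, the known general secrecy formula is multi-letter even without side information [12]. Expressions that pair the worst receiver with the best eavesdropper are known to be tight under degradedness assumptions [13].

In this work we determine the message–key capacity region of every finite, unconstrained state-myopic AVC, with no degradedness assumption. We do so both without feedback and with zero-rate feedback. The converse produces two nested auxiliary variables, one for each rate constraint, and we show that one of them always satisfies both constraints. A minimax argument then turns bounds for pairs of jamming laws into a single code. We also treat codes without shared randomness and draw a consequence for identification.

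We borrow the change of measure of Tyagi and Watanabe [14], the binning method of Yassaee, Aref and Gohari [15], and Blackwell's approachability argument [16]. Low-rate feedback was used to track an individual state sequence in [17], [18].

Section II describes the problem and Section III states the results. Section IV contains the proofs, with three supporting lemmas proved in the Appendix. Section V discusses special cases and examples.

## II. Notation and Problem Setup

### A. Notation

Alphabets are finite and logarithms are binary. Vectors are boldface, $T_{\mathbf z}$ is the type of $\mathbf z$, and $H(\mathbf u|\mathbf y)$ is empirical conditional entropy. We write $d$ for total variation distance, $\mathcal P(\mathcal S)$ for the set of laws on $\mathcal S$, and $x^+=\max(x,0)$. Rounding of quantities such as $nR$ is ignored.

For $Q\in\mathcal P(\mathcal S)$, let $p_Q$ be the induced law of $Z$, and let $\mathcal Q(p)=\{Q:p_Q=p\}$. Call $p$ *feasible* if $\mathcal Q(p)$ is nonempty. Write $Q\sim Q'$ if $p_Q=p_{Q'}$.

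A *test channel* is a conditional law $\tau(u,x|z)$ with a finite alphabet $\mathcal U$. A subscript $Q$ on an information quantity refers to the joint law
$$Q(s)P_{Z|S}(z|s)\,\tau(u,x|z)\,W(y|x,s).$$
We also put $H_p(U|Z)=\sum_z p(z)H(U|Z=z)$.

### B. Problem Setup

An $(n,R,R_K)$ *randomized code* uses a finite-valued shared random variable $\Theta$. The encoder maps $(m,\mathbf Z,\Theta)$, possibly at random, to an input $\mathbf X$ and a key $K$. There are $2^{nR}$ messages and $2^{nR_K}$ keys. The decoder maps $(\mathbf Y,\Theta)$ to $(\hat M,\hat K)$.

The jammer knows the code and the message, and fixes $\mathbf s$ before transmission without seeing $\Theta$. Define
$$P_e=\max_{m,\mathbf s}\mathbb P\big((\hat M,\hat K)\ne(m,K)\big),\qquad 
\sigma=\max_{m,\mathbf s}d\big(P_{K,\Theta|m,\mathbf s},\ \mathrm{Unif}\times P_\Theta\big).$$
Small $\sigma$ means that the key is nearly uniform from the jammer's point of view. It also means that the key is fresh, that is, nearly independent of $\Theta$.

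A pair $(R,R_K)$ is *achievable* if there are codes with $P_e+\sigma\to0$. The *capacity region* is the closure of the set of achievable pairs.

In a code with *zero-rate feedback*, the decoder noiselessly returns a function $F_i\in\mathcal F_i$ of $(\mathbf Y^i,\Theta)$ after time $i$. We require $\log|\mathcal F|=o(n)$, where $\mathcal F=\prod_i\mathcal F_i$. The input $X_i$ may depend on earlier feedback, and $K$ may depend on the whole transcript $F$. The key must be secret from this transcript too, so $(\Theta,F)$ replaces $\Theta$ in $\sigma$.

Let $C_s$ be the message capacity with a stochastic encoder and no shared randomness. It is positive, for instance, whenever $W$ is not symmetrizable [19], [20].

An *identification code* consists of $N$ stochastic encoders $\psi_i(\mathbf x|\mathbf z)$ and sets $\mathcal D_i\subseteq\mathcal Y^n$, with no shared randomness or feedback. When $\psi_i$ is used, we require $\mathbb P(\mathbf Y\in\mathcal D_i)\to1$ and $\mathbb P(\mathbf Y\in\mathcal D_j)\to0$, uniformly in $\mathbf s$ and $j\ne i$. The capacity $C_{\rm ID}$ is the supremum of attainable values of $\liminf\frac1n\log\log N$.

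## III. The Main Results

For $Q\sim Q'$ define
$$\begin{aligned}
a(\tau,Q)&=I_Q(U;Y)-I_Q(U;Z)=H_Q(U|Z)-H_Q(U|Y),\\
b(\tau,Q,Q')&=I_Q(U;Y)-I_{Q'}(U;S)=H_{Q'}(U|S)-H_Q(U|Y).
\end{aligned}$$
Since $U-Z-S$ is a Markov chain,
$$b(\tau,Q,Q')-a(\tau,Q)=I_{Q'}(U;Z|S)\ge0.\tag{1}$$
Let $\mathcal R(Q,Q')$ be the set of nonnegative pairs such that, for some $\tau$,
$$R\le a(\tau,Q),\qquad R+R_K\le b(\tau,Q,Q').\tag{2}$$
By the support lemma [21], we may take $|\mathcal U|\le|\mathcal X||\mathcal Z|+1$, since only $P_{X,Z}$, $a$ and $b$ need to be preserved. Finally, put
$$C(Q)=\max_\tau a(\tau,Q),\qquad C^*=\min_Q C(Q),\qquad H_{\min}=\min_s H(Z|S=s).$$

**Theorem 1.** *The capacity region for randomized codes is*
$$\mathcal C=\bigcap_{Q\sim Q'}\mathcal R(Q,Q').$$
*For a pair outside $\mathcal C$, every sequence of codes has $\liminf(P_e+\sigma)\ge1$.*

**Theorem 2.** *The capacity region for randomized codes with zero-rate feedback is*
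$$\mathcal C_{\rm fb}=\bigcap_{Q}\mathcal R(Q,Q).$$
*The same strong converse holds, and $O(\sqrt n)$ feedback bits suffice.*

**Theorem 3.** *Suppose $C_s>0$, and allow neither shared randomness nor feedback.*

*(a) With a stochastic encoder, the capacity region is $\mathcal C$.*

*(b) Suppose the encoder is a deterministic function of $m$, $\mathbf Z$ and $nR_0$ private fair bits, where $R_0\ge 0$ and $R_0+H_{\min}>0$. Then the capacity region is $\{(R,R_K)\in\mathcal C: R_K\le R_0+H_{\min}\}$.*

Define the *key capacity* $C_K=\max\{R_K:(0,R_K)\in\mathcal C\}$, and define $C_K^{\rm fb}$ from $\mathcal C_{\rm fb}$ in the same way.

**Corollary 4.** *If $C_s>0$, then $C_K\le C_{\rm ID}\le\min_s\max_{P_X}I(X;Y|S=s)$.*

*Remarks:*

1. Setting $R_K=0$ shows that the min–max–min of [1] equals $\min_QC(Q)$. The code-dependent jammer used in the converse of [1] can therefore be replaced by one i.i.d. law. For keys, a single law does not always suffice (Example 2).
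2. Our converse uses only i.i.d. jammers. With $Q'=Q$, it shows that the lower bound of [8, Theorem 1] cannot be exceeded, under our secrecy criterion, when the eavesdropper's signal is the hidden state $\mathbf S$.

## IV. Proofs

### A. Proof of Theorem 1

#### 1) Converse

Fix $Q\sim Q'$ with common observation law $p$. For $p(z)>0$ let
$$W_Q(y|x,z)=\frac1{p(z)}\sum_sQ(s)P_{Z|S}(z|s)W(y|x,s).$$
Given a code without shared randomness or feedback, define a law $\mathsf P$ as follows. The message $M$ is uniform. Independently of it, $(\mathbf S,\mathbf Z)$ is i.i.d. with law $Q'P_{Z|S}$. The encoder produces $(\mathbf X,K)$ from $(M,\mathbf Z)$, and $\mathbf Y$ is drawn from $W_Q^n(\cdot|\mathbf X,\mathbf Z)$.

Under $\mathsf P$, the triple $(M,K,\mathbf Y)$ is distributed as under i.i.d. jamming with law $Q$. The triple $(M,K,\mathbf S)$ is distributed as under i.i.d. jamming with law $Q'$.

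**Lemma 5.** *Let $c=c_n=o(n)$. Suppose that, for infinitely many $n$, the event*
$$D=\big\{(\hat M,\hat K)=(M,K),\ \ \mathsf P(K|M,\mathbf S)\le2^{-nR_K+c}\big\}$$
*has $\mathsf P(D)\ge2^{-c}$. Then $(R,R_K)\in\mathcal R(Q,Q')$.*

*Proof.* Let $\tilde{\mathsf P}=\mathsf P(\cdot|D)$. Its divergence from $\mathsf P$ is at most $c$. Hence so is every marginal or conditional divergence between the two laws. Unsubscripted information quantities in this proof refer to $\tilde{\mathsf P}$.

With $A=(M,K)$, we have
$$H(A|\mathbf Y)=0,\qquad H(A|\mathbf S,\mathbf Z)\ge nR-c,\qquad H(A|\mathbf S)\ge n(R+R_K)-2c.\tag{3}$$
The first relation holds because decoding is correct on $D$. The second holds because $M$ is uniform given $(\mathbf S,\mathbf Z)$ under $\mathsf P$. The third follows from $H(A|\mathbf S)\ge\tilde{\mathsf E}[-\log\mathsf P(A|\mathbf S)]-c$ and the definition of $D$.

Let $J$ be an independent uniform time index, and let $(S,Z,X,Y)$ be the letters at time $J$. Put
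$$V=(A,\mathbf Y^{J-1},\mathbf S_{J+1}^n,J),\qquad U=(V,\mathbf Z_{J+1}^n).$$
Telescoping $H(\mathbf Y^i,\mathbf S_{i+1}^n|A)$ over $i$ gives
$$H(\mathbf S|A)-H(\mathbf Y|A)=n\,[H(S|V)-H(Y|V)].$$
Also $H(\mathbf Y)\le nH(Y)$, and $H(\mathbf S)\ge n\tilde{\mathsf E}[-\log Q'(S)]-c\ge nH(S)-c$. Therefore
$$H(A|\mathbf S)-H(A|\mathbf Y)\le n\,[I(V;Y)-I(V;S)]+c.$$
The same computation applies with $(\mathbf S,\mathbf Z)$ in place of $\mathbf S$ and $U$ in place of $V$. Using (3) and $I(U;S,Z)\ge I(U;Z)$, we obtain
$$R\le I(U;Y)-I(U;Z)+\frac{2c}n,\qquad R+R_K\le I(V;Y)-I(V;S)+\frac{3c}n.\tag{4}$$

Next we restore the Markov structure. Under $\mathsf P$, the law of $Y_i$ given $(A,\mathbf S,\mathbf Z,\mathbf X,\mathbf Y^{i-1})$ is $W_Q(\cdot|X_i,Z_i)$. The law of $S_i$ given $(A,\mathbf Z,\mathbf X,\mathbf Y,\mathbf S_{i+1}^n)$ is the posterior $Q'_{S|Z}(\cdot|Z_i)$. The chain rule and convexity of divergence thus bound each of
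$$D(\tilde{\mathsf P}_{Y|UXZ}\|W_Q\,|\,\tilde{\mathsf P}_{UXZ}),\qquad 
D(\tilde{\mathsf P}_{S|UXZ}\|Q'_{S|Z}\,|\,\tilde{\mathsf P}_{UXZ}),\qquad D(\tilde{\mathsf P}_Z\|p)$$
by $c/n$.

Let $\tau=\tilde{\mathsf P}_{U,X|Z}$, and let $\tau'$ be its image under $U\mapsto V$. By Pinsker's inequality, the laws of $(U,Y)$ and $(U,Z)$ are within $o(1)$ of those generated by $(Q,\tau)$. The law of $(U,S)$ is within $o(1)$ of that generated by $(Q',\tau)$. The same holds for $V$ and $\tau'$.

Conditional entropy is uniformly continuous in total variation, with a modulus independent of the conditioning alphabet [22]. Hence (4) yields
$$R\le a(\tau,Q)+o(1),\qquad R+R_K\le b(\tau',Q,Q')+o(1).\tag{5}$$

Since $V$ is a function of $U$, (1) gives
$$b(\tau,Q,Q')-a(\tau,Q)\ \ge\ b(\tau',Q,Q')-a(\tau',Q).$$
If $a(\tau',Q)\ge a(\tau,Q)$, then $\tau'$ satisfies both inequalities in (5). Otherwise $b(\tau,Q,Q')\ge b(\tau',Q,Q')$, and $\tau$ satisfies both. Reducing the auxiliary alphabet and taking a convergent subsequence gives (2). ∎

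Now take randomized codes with $P_e+\sigma\le1-2\gamma$ for infinitely many $n$, where $\gamma>0$. Construct $\mathsf P$ for each value of $\Theta$.

For any law $\mu$ on the keys, the set where $\mu>2^{-nR_K}/\gamma$ has uniform measure at most $\gamma$. Its $\mu$-measure is therefore at most $\gamma+d(\mu,\mathrm{Unif})$. Applying reliability under $Q$ and secrecy under $Q'$, we find
$$\mathsf P\big((\hat M,\hat K)=(M,K),\ \mathsf P(K|M,\mathbf S,\Theta)\le2^{-nR_K}/\gamma\big)\ge1-P_e-\sigma-\gamma\ge\gamma.\tag{6}$$
Fix a value of $\Theta$ for which this event has conditional probability at least $\gamma$. Lemma 5 with $c=\log(1/\gamma)$ completes the converse.

#### 2) Achievability

Suppose first that $C(Q)=0$ for some $Q$. Then $W_Q(\cdot|x,z)$ does not depend on $x$. Otherwise, an independent bit $U$ selecting between two inputs at one value of $z$ would give $a>0$. We may thus make $X$ constant without changing $b(\tau,Q,Q)$. Then $U-S-Y$ is a Markov chain and $b\le0$. So $\mathcal C=\mathcal C_{\rm fb}=\{(0,0)\}$, and there is nothing to prove.

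Assume from now on that $C^*>0$. Test channels can be *time-shared*: choose one by an independent coin and include the coin in $U$. The coin's entropy is added to $H(U|Z)$ and to each $H(U|S=s)$. At most that amount is added to $H(U|Y)$. Hence $a$ and $b$ are at least the corresponding averages.

Given a pair in $\mathcal C$, time-share with weight $\epsilon$ a maximizer of $a(\cdot,Q)$. By (1), the pair scaled by $1-\epsilon$ then satisfies (2) with slack $\epsilon C^*$. It therefore suffices to achieve pairs for which there is an $\eta>0$ such that every $Q\sim Q'$ admits a $\tau$ with
$$a(\tau,Q)>R+8\eta,\qquad b(\tau,Q,Q')>R+R_K+8\eta.\tag{7}$$

We use three lemmas, proved in the Appendix.

**Lemma 6.** *Fix a feasible $p$. Let $\Lambda$ be a nonempty compact convex set of pairs $(Q,\lambda Q')$ with $Q,Q'\in\mathcal Q(p)$ and $\lambda\in[0,1]$. Put*
$$\Phi=(1-\lambda)\,[a(\tau,Q)-R]+\lambda\,[b(\tau,Q,Q')-R-R_K].$$
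*Then $\sup_\tau\min_\Lambda\Phi=\min_\Lambda\sup_\tau\Phi$.*

**Lemma 7.** *For each feasible $p$, let $O_p\supseteq\mathcal Q(p)$ be open in $\mathcal P(\mathcal S)$. There are $\delta>0$ and a map $j$ from $\mathcal P(\mathcal Z)$ to a finite set of feasible laws such that $d(p_Q,p')<\delta$ implies $Q\in O_{j(p')}$.*

Our codes are built from *hashing steps* of length $\ell$. A step takes an observation block $\mathbf z$, a test channel $\tau$ and a bit string $v$, called the payload. It uses two fresh shared objects: a uniformly random function $h$ from $\mathcal U^\ell$ to sufficiently long bit strings, and a uniform pad $\Pi$ of the same length.

In a step, the encoder draws $(\mathbf U,\mathbf X)$ from $\tau^\ell(\cdot|\mathbf z)$, conditioned on $h(\mathbf U)\oplus\Pi$ beginning with $v$. If that event is impossible, it draws without conditioning.

For the analysis we also define an *ideal* step. There, $(\mathbf U,\mathbf X)$ is drawn without conditioning. The first $|v|$ bits of $\Pi$ are then overwritten at both terminals so that the condition holds.

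Below, "w.h.p." means with probability tending to one as $\ell\to\infty$, uniformly in the message and the states. In an ideal step with fixed $\tau$, the letters are independent. By Chebyshev's inequality,
$$\text{w.h.p. } T_{\mathbf s,\mathbf Z,\mathbf U,\mathbf Y}\text{ is within }\ell^{-1/4}\text{ of the law generated by }(T_{\mathbf s},\tau).\tag{8}$$
A union bound extends (8) to a $\tau$ chosen from a fixed finite set on the basis of $\mathbf Z$ and the past.

**Lemma 8.** *Fix $B$ and a finite set of test channels on a common alphabet. Run $B$ hashing steps, where $\tau_t$ and $v_t$ are functions of the message, $\mathbf Z_t$ and the earlier blocks. Let $K=\kappa(\mathbf U_1,\dots,\mathbf U_B)$, where $\kappa$ is a fresh shared uniformly random function with $2^{B\ell R_K}$ values. Suppose that the feedback takes $2^{o(\ell)}$ values and that, in the ideal run, w.h.p.*
$$|v_t|\le\ell\,\big(H_{T_{\mathbf Z_t}}(U|Z)-\eta\big)^+\quad\text{for all }t,\tag{9}$$
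$$\sum_{t=1}^B\big(\ell H_{T_{\mathbf s_t}}(U|S)-|v_t|\big)\ge B\ell\,(R_K+3\eta),\tag{10}$$
*where the entropies of block $t$ use $\tau_t$. Then the real and ideal runs are $o(1)$ apart in total variation, uniformly in the message and the states, and $\sigma\to0$.*

*Code design:* For each feasible $p$, apply Lemma 6 to the set of all pairs $(Q,\lambda Q')$. By (7), some $\tau_p$ has $\Phi>8\eta$ throughout this set. Taking $\lambda=0$ and $\lambda=1$ shows that $\tau_p$ satisfies (7) for all $Q,Q'\in\mathcal Q(p)$ at once.

Put $r_p=4\eta+\max_{Q\in\mathcal Q(p)}H_Q(U|Y)$. Under $\tau_p$, every $Q\in\mathcal Q(p)$ satisfies
$$H_Q(U|Y)<r_p-3\eta,\qquad H_Q(U|Z)>R+r_p+3\eta,\qquad H_Q(U|S)>R+R_K+r_p+3\eta.\tag{11}$$
Let $O_p$ be the open set of all $Q$ satisfying (11), and take $j$ from Lemma 7.

*Encoder operations:* The encoder computes $p=j(T_{\mathbf Z})$. It performs one hashing step of length $n$ with test channel $\tau_p$. The payload is the message followed by $nr_p$ zeros. The key is $\kappa(\mathbf U)$.

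*Decoder operations:* Call $\mathbf u$ a candidate if, for some $p$ in the range of $j$,

- $H(\mathbf u|\mathbf Y)\le r_p-\eta$, and
- bits $nR+1,\dots,n(R+r_p)$ of $h(\mathbf u)\oplus\Pi$ are zero.

If there is exactly one candidate, the decoder outputs the first $nR$ bits of $h(\mathbf u)\oplus\Pi$ and the key $\kappa(\mathbf u)$.

*Error and secrecy analysis:* W.h.p. $d(T_{\mathbf Z},p_{T_{\mathbf s}})=o(1)$, so (11) holds for $Q=T_{\mathbf s}$ and the selected $p$. Its last two inequalities give (9) and (10) with $B=1$. By Lemma 8, $\sigma\to0$, and it remains to bound the error in the ideal run.

In that run, $\mathbf U$ is w.h.p. a candidate, by (8) and the first inequality of (11). For $\mathbf u\ne\mathbf U$, the value $h(\mathbf u)$ is uniform given $(\mathbf U,\mathbf Y,\Pi)$. For each $p$, at most $(n+1)^{|\mathcal U||\mathcal Y|}2^{n(r_p-\eta)}$ sequences pass the entropy test. Each wrong one passes the hash test with probability $2^{-nr_p}$. There are finitely many $p$, so $P_e\to0$. ∎

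### B. Proof of Theorem 2

#### 1) Converse

Suppose $P_e+\sigma\le1-2\gamma$ for infinitely many $n$. Let $\mathbb P$ be the true law with a uniform message and i.i.d. jamming with law $Q$. As in (6), fix $\Theta$ so that
$$\mathbb P\big(\text{decoding is correct},\ \mathbb P(K|M,\mathbf S)\le2^{-nR_K}/\gamma\big)\ge\gamma.$$

For $f\in\mathcal F$, let $\mathbb P_f$ be the law obtained by feeding the encoder the transcript $f$ regardless of the output. This describes a code without feedback. The laws $\mathbb P$ and $\mathbb P_f$ agree on outcomes whose output generates $f$.

For each $f$, the event
$$\mathbb P(K|M,\mathbf S)<\frac{\gamma}{2|\mathcal F|}\,\mathbb P_f(K|M,\mathbf S)$$
has $\mathbb P$-probability at most $\gamma/(2|\mathcal F|)$. Discard all these events and split what remains according to $F$. For some $f$,
$$\mathbb P_f\big(\text{decoding is correct},\ \mathbb P_f(K|M,\mathbf S)\le2|\mathcal F|\gamma^{-2}2^{-nR_K}\big)\ge\frac\gamma{2|\mathcal F|}.\tag{12}$$

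Let $\alpha$ and $\beta$ be the conditional probabilities of the two events in (12), given $(M,K,\mathbf Z,\mathbf X)$. Form the law $\mathsf P$ for this code with $Q'=Q$. It is obtained from $\mathbb P_f$ by making $\mathbf S$ and $\mathbf Y$ conditionally independent given those variables. Under $\mathsf P$, the two events occur together with probability
$$\mathbb E[\alpha\beta]\ge\big(\mathbb E\min(\alpha,\beta)\big)^2\ge\Big(\frac{\gamma}{2|\mathcal F|}\Big)^2.$$
Lemma 5 applies with $c=2\log(2|\mathcal F|/\gamma)=o(n)$.

#### 2) Achievability

As before, we may assume that $C^*>0$ and that (7) can be satisfied for every $Q$ with $Q'=Q$.

*Code design:* Define the deficit vector
$$\mathbf g(\tau,Q)=\big(R+7\eta-a(\tau,Q),\ \ R+R_K+7\eta-b(\tau,Q,Q)\big).$$
Its Euclidean norm is at most a constant $G$ that does not depend on $\tau$ or $Q$.

Take a finite grid in $[0,1]$ with spacing at most $\eta/(2G)$. For each grid point $\lambda$ and each feasible $p$, apply Lemma 6 to $\{(Q,\lambda Q):Q\in\mathcal Q(p)\}$. This gives a test channel with $(1-\lambda,\lambda)\cdot\mathbf g<-\eta$ on $\mathcal Q(p)$. For each $\lambda$, apply Lemma 7 to the open sets where these inequalities hold.

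Given a nonzero $\mathbf q\in\mathbb R_+^2$, normalize it to $(1-\lambda,\lambda)$ and round $\lambda$ to the grid. For $\mathbf q=0$, use any grid point. We obtain $\delta>0$ and a rule $\tau(\mathbf q,p')$ with finitely many values such that
$$\mathbf q\cdot\mathbf g\big(\tau(\mathbf q,p'),Q\big)\le0\qquad\text{whenever }d(p_Q,p')<\delta.\tag{13}$$
The code has $B\ge(G/\eta)^2$ blocks of length $\ell$, followed by a closing phase.

*Encoder operations:* The encoder keeps a first-in first-out bit buffer, initially empty, and a vector $\mathbf q_t$, with $\mathbf q_1=0$. Block $t$ proceeds as follows.

- The encoder selects $\tau_t=\tau(\mathbf q_t,T_{\mathbf Z_t})$. It removes from the buffer the longest prefix $v_t$ permitted by (9) and sends it by a hashing step.
- The decoder feeds back its outputs at $\lceil\sqrt\ell\rceil$ positions of the block. These are drawn independently and uniformly using shared randomness. The encoder forms the empirical law $\hat P$ of $(U,Y)$ at those positions.
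- The encoder considers all $Q$ for which $p_Q$ is within $\ell^{-1/8}$ of $T_{\mathbf Z_t}$ and the law of $(U,Y)$ under $(Q,\tau_t)$ is within $\ell^{-1/8}$ of $\hat P$. It chooses $\hat Q_t$ among them to minimize $H_Q(U|S)$, or arbitrarily if there is none.
- It appends $\ell R$ new message bits to the buffer. It also appends $\ell r_t$ check bits, where $r_t=H_{\hat Q_t}(U|Y)+2\eta$. These are a fresh shared random hash of $\mathbf U_t$.
- It sets $\mathbf g_t=\mathbf g(\tau_t,\hat Q_t)$ and $\mathbf q_{t+1}=(\mathbf q_t+\mathbf g_t)^+$, coordinatewise.

The closing phase sends the remaining buffer and all payload and check lengths. It uses an independent code from Theorem 1 with rates $(C^*/2,0)$. The key is $\kappa(\mathbf U_1,\dots,\mathbf U_B)$.

*Decoder operations:* The decoder decodes the closing phase and then works backwards. The check bits of block $t$ lie in $v_{t+1},\dots,v_B$ and the final buffer, so they are known when block $t$ is reached. The decoder looks for the unique $\mathbf u$ that has these check bits and satisfies $H(\mathbf u|\mathbf Y_t)\le r_t-\eta$. It then reads $v_t$ from $h_t(\mathbf u)\oplus\Pi_t$.

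*Error and secrecy analysis:* Consider the ideal run. By (8) and Chebyshev's inequality for the sample, w.h.p. $T_{\mathbf s_t}$ is among the laws considered in every block. Then
$$\begin{gathered}H_{\hat Q_t}(U|S)\le H_{T_{\mathbf s_t}}(U|S),\\ H_{\hat Q_t}(U|Y)=H(\mathbf U_t|\mathbf Y_t)+o(1),\qquad H_{\hat Q_t}(U|Z)=H_{T_{\mathbf Z_t}}(U|Z)+o(1).\end{gathered}\tag{14}$$
Moreover, (13) gives $\mathbf q_t\cdot\mathbf g_t\le0$, so $\|\mathbf q_{t+1}\|^2\le\|\mathbf q_t\|^2+G^2$. Consequently, for every $i$ and in each coordinate,
$$\sum_{t=i}^B\mathbf g_t\le\mathbf q_{B+1}\le G\sqrt B.\tag{15}$$

Consider a block in which removing the payload does not empty the buffer. By (14), the buffer grows there by at most $\ell\,(R-a(\tau_t,\hat Q_t)+4\eta)$. This is at most $\ell$ times the first coordinate of $\mathbf g_t$. Sum over the blocks after the last one in which the buffer was emptied. By (15), the final buffer holds at most
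$$\ell\,(R+\log|\mathcal U|+3\eta+G\sqrt B)$$
bits. The lengths take $O(B\log\ell)$ further bits. A closing phase of fixed length $O(\ell\sqrt B)$ therefore suffices w.h.p. for large $\ell$, with a constant independent of $B$.

The total payload is at most the total number of bits appended. By (14) and the second coordinate of (15),
$$\sum_t\big(\ell H_{T_{\mathbf s_t}}(U|S)-|v_t|\big)\ge\ell\sum_t\big(b(\tau_t,\hat Q_t,\hat Q_t)-R-3\eta\big)\ge B\ell\Big(R_K+4\eta-\frac G{\sqrt B}\Big).$$
This proves (10), while (9) holds by construction. Lemma 8 gives $\sigma\to0$. The closing phase affects neither the key nor the feedback.

By (14), the true $\mathbf U_t$ passes the decoder's test w.h.p. A wrong sequence passes with probability at most $(\ell+1)^{|\mathcal U||\mathcal Y|}2^{-\ell\eta}$. So the error vanishes in the ideal run, and by Lemma 8 in the real run. The rates achieved are $(R,R_K)\cdot B/(B+O(\sqrt B))$, and $B$ may be taken arbitrarily large. ∎

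### C. Proof of Theorem 3

*Part (a):* The converse is contained in Theorem 1. For achievability we use Ahlswede's elimination technique [19].

Take a randomized code. For fixed $(m,\mathbf s)$, add the conditional error probability given $\Theta$ to the conditional distance of $K$ from uniform. This variable lies in $[0,2]$ and has mean at most $P_e+\sigma$.

Draw $n^2$ independent values of $\Theta$. By Hoeffding's inequality, the sample average exceeds the mean by $\epsilon$ with probability at most $e^{-n^2\epsilon^2/2}$. There are only exponentially many $(m,\mathbf s)$, so for large $n$ one sample works for all of them.

The encoder picks an entry of this sample uniformly and announces its index in a prefix of length $o(n)$. This is possible because $C_s>0$. By convexity of $d$, the new code has error plus leakage at most $P_e+\sigma+\epsilon+o(1)$.

*Part (b):* For the converse, fix $m$ and let the jammer repeat a state attaining $H_{\min}$. With probability tending to one, $\mathbf Z$ is typical, so $K$ lies in a fixed set of size $2^{n(R_0+H_{\min}+\epsilon)}$. Hence $R_K\le R_0+H_{\min}$.

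For achievability, take a code from part (a) with $R_K<\rho<R_0+H_{\min}$. For every message, observation $\mathbf z$ and value $\omega$ of the private bits, draw $(\mathbf x,k)$ independently from its encoder. Freeze these draws to form the new encoder.

Fix $(m,\mathbf s)$. Consider the new error probability, and the new probability of any given set of keys. Each is a weighted sum of independent $[0,1]$-valued variables, with weights $P_{Z|S}^n(\mathbf z|\mathbf s)2^{-nR_0}$. Its mean is the corresponding probability for the old code.

By Chebyshev's inequality, the weights exceeding $2^{-n\rho}$ have total $o(1)$, uniformly in $\mathbf s$. By Hoeffding's inequality, the rest of the sum deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^22^{n\rho})$. There are $2^{nR}|\mathcal S|^n(1+2^{2^{nR_K}})$ such sums. Since $\rho>R_K$, a union bound completes the proof. ∎

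### D. Proof of Corollary 4

The lower bound uses the construction of Ahlswede and Dueck [23]. Let $0<R_K<C_K$ and $L=2^{nR_K}$, and consider functions from the $L$ keys to $\{1,\dots,n\}$. At most $2^Ln^{L}2^{-2L}$ of them agree with a given function on a fraction $2/\log n$ or more of the keys. Greedy selection therefore yields $2^L$ functions $c_i$ whose pairwise agreement is below that fraction.

Generate a key by Theorem 3(a), and send $c_i(K)$ in $o(n)$ further channel uses. The receiver accepts $j$ if the decoded value equals $c_j(\hat K)$. Both error probabilities are at most $P_e+\sigma+2/\log n+o(1)$.

For the upper bound, fix a constant state sequence and average each encoder over $\mathbf Z$. The result is an identification code for the memoryless channel $W(\cdot|\cdot,s)$. The identification capacity of such a channel equals its Shannon capacity [24]. ∎

## V. Discussion and Conclusion

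Let $C^{\rm omn}=\min_Q\max_{P_{U,X|S}}[I(U;Y)-I(U;S)]$ be Ahlswede's capacity for an omniscient encoder [3]. From (1) and (2),
$$C^*\le C_K\le C_K^{\rm fb}\le C^{\rm omn}.$$

*Noiseless or useless observations:* If $Z$ is a function of $S$, then $b=a$. If $Z$ is independent of $S$, then $b=I_Q(U;Y)\le I_Q(X;Y)\le C(Q)$. In both cases, both regions reduce to the triangle $R+R_K\le C^*$. So nothing beats sending the key as a message at either end of the range of models in [1].

*A key at no cost in message rate:* Suppose all entries of $P_{Z|S}$ are positive. Suppose also that no minimizer of $C(Q)$ has an optimal test channel with $U$ independent of $Z$. Then $(C^*,R_K)\in\mathcal C$ for some $R_K>0$.

To see this, consider the compact set of triples $(Q,Q',\tau)$ with $Q\sim Q'$, $a(\tau,Q)=C(Q)$ and $|\mathcal U|$ bounded as in Section III. On this set, $b=C(Q)+I_{Q'}(U;Z|S)$. The last term vanishes only if $U$ is independent of $Z$. Hence $b>C^*$ throughout the set, and its minimum exceeds $C^*$.

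*Example 1 (myopia can be free for keys):* Let all alphabets be binary, and let $Y$ equal $X$ or $S$ with probability $1/2$ each. Let $P_{Z|S}$ be binary symmetric with crossover probability $\nu\le1/2$. Write $h_2$ for binary entropy and put $\alpha=\beta(1-\nu)+(1-\beta)\nu$. Then
$$C^*=\max_{0\le\beta\le1}\,[h_2(\beta)-h_2(\alpha/2)],\qquad\text{and}\qquad C_K=\log\frac{1+\sqrt2}2\ \text{ for }\ \nu\le\frac{\sqrt2-1}2.\tag{16}$$

For the upper bounds, take $Q=Q'$ uniform. Then $a\le H(Z|U)-H(Y|U)$ and $b\le H(S|U)-H(Y|U)$. Condition on $U=u$, and assume by symmetry that $P(Y=1|u)\le1/2$. If $P(Z=1|u)=\beta$, then $P(S=1|u)=\alpha$ and $P(Y=1|u)\ge\alpha/2$. This bounds $a$ as in (16). It also gives $b\le\max_\alpha[h_2(\alpha)-h_2(\alpha/2)]$. That maximum equals $\log\frac{1+\sqrt2}2$ and is attained only at $\alpha^*=1-1/\sqrt2$.

For the lower bounds, let $\tau_\beta$ set $U=X$ equal to $Z$ flipped with probability $\beta$. Under every jamming law,
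$$H(U|Z)=h_2(\beta),\qquad H(U|S)=h_2(\alpha),\qquad H(U|Y)\le h_2(\alpha/2),$$
the last because $P(U\ne Y)=\alpha/2$. This gives $C^*$. For $\nu\le(\sqrt2-1)/2$, the $\beta$ that yields $\alpha=\alpha^*$ lies in $[\alpha^*/2,1/2]$. Hence $a\ge0$, and (16) follows.

Thus $C_K$ stays at its omniscient value, about $0.272$, up to $\nu\approx0.207$. The message capacity is strictly smaller for every $\nu>0$. It is about $0.211$ at $\nu=0.2$, against $0.189$ for an oblivious encoder.

*Example 2 (two jamming laws are needed):* Take $0<\nu<1/2$ in Example 1. Give the jammer a second state bit with which it can switch off the observation noise at any time. Write $c^*$ for the first expression in (16).

Let $Q$ be uniform with the noise on, and $Q'$ uniform with the noise off. Then $Q\sim Q'$ and $b=a\le c^*$, so $C_K\le c^*$.

Now let $\beta$ attain the maximum in (16). The objective is strictly decreasing on $[1/2,1]$ and has negative derivative at $1/2$, so $\beta<\alpha<1/2$. Consider any $Q$ that leaves the noise on with probability $w$. Then $a(\tau_\beta,Q)\ge c^*$, and
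$$b(\tau_\beta,Q,Q)\ge(1-w)h_2(\beta)+wh_2(\alpha)-h_2\Big(\frac{(1-w)\beta+w\alpha}2\Big).$$
The right side is continuous in $w$ and exceeds $c^*$ on all of $[0,1]$. Therefore
$$c^*=C^*=C_K<C_K^{\rm fb}.$$
Every single i.i.d. jammer permits a key rate of at least $C_K^{\rm fb}$, but without feedback no one code achieves that rate against all of them.

Such a gap cannot occur if the distinct rows of $P_{Z|S}$ are linearly independent, because $p_{Q'}$ then determines $H_{Q'}(U|S)$.

*Example 3 (identification):* Modify Example 1 so that the decoder receives $(Y,S)$. We claim that, for $0<\nu\le7/20$,
$$C^*<C_K=C_{\rm ID}=\log(5/4).$$

The channel is not symmetrizable, since the output reveals the state and the two inputs have different output laws in each state. Hence $C_s>0$. In each state $s$ the channel has capacity $\log(5/4)$, attained only when $P(X\ne s)=2/5$.

Choose $\tau_\beta$ with $\alpha=2/5$, so that $1/6\le\beta\le2/5$. For all $Q\sim Q'$, we get $b=\log(5/4)$ and
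$$a\ge h_2(1/6)-h_2(2/5)+\log(5/4)>0.$$
Corollary 4 now gives both equalities.

For the strict inequality, take $Q$ uniform. Every test channel has
$$a=I(X;Y|S)-I(X;Y|U,S)-I(U;Z|S).$$
If $a=\log(5/4)$, the last two terms vanish and $P(X\ne s|S=s)=2/5$ for both $s$. Since $(S,Z)$ has full support, $I(U;Z|S)=0$ makes $U$ independent of $(S,Z)$. Next, $I(X;Y|U,S)=0$ makes $X$ a function of $(U,S)$. As $X$ is generated from $(U,Z)$, full support forces it to be a function of $U$ alone. So $X$ is independent of $S$, a contradiction.

An oblivious encoder admits no such gap, since an i.i.d. jammer and [24] then give $C_{\rm ID}\le C^*$.

We have determined the trade-off between messages and fresh shared randomness for the state-myopic AVC, with and without zero-rate feedback. We have not determined $C_{\rm ID}$ in general, since the two bounds in Corollary 4 need not meet. Cost constraints and feedback of positive rate also remain to be studied.

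## Appendix: Proofs of the Achievability Lemmas

*Proof of Lemma 6.* Put $w=\lambda Q'$, so that $\lambda=\sum_sw(s)$. Then
$$\Phi=(1-\lambda)H_p(U|Z)+\sum_sw(s)H(U|S=s)-H_Q(U|Y)-R-\lambda R_K.$$
For fixed $\tau$, the term $H_Q(U|Y)$ is concave in $Q$ and the other terms are affine in $w$. So $\Phi$ is continuous and convex in $(Q,w)$.

Fan's theorem [25] permits exchanging a minimum and a supremum under two conditions. The function must be continuous and convex on the compact convex minimizing set. Also, every convex combination of two maximizing choices must be dominated pointwise by a single choice. Time-sharing supplies the second condition. ∎

*Proof of Lemma 7.* The image of $\mathcal P(\mathcal S)\setminus O_p$ under $Q\mapsto p_Q$ is compact and does not contain $p$. So there is $\delta_p>0$ such that $d(p_Q,p)<3\delta_p$ implies $Q\in O_p$.

Cover the feasible laws by finitely many open balls with centers $p$ and radii $\delta_p$. Let $\delta$ be the least of these radii. Let $j(p')$ be the first center $p$ with $d(p',p)<2\delta_p$, or any center if there is none. If $d(p_Q,p')<\delta$, such a center exists, and it satisfies $d(p_Q,p)<3\delta_p$. ∎

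*Proof of Lemma 8.* We use the following form of the leftover hash lemma [26]. If $h$ is a uniformly random function into $r$-bit strings, independent of $(V,E)$, then for $\Delta>0$
$$d\big(P_{h(V),E,h},\ \mathrm{Unif}\times P_{E,h}\big)\le\mathbb P\big(P(V|E)>2^{-r-\Delta}\big)+2^{-\Delta/2}.\tag{17}$$
To verify it, condition on $E$ and set aside the atoms heavier than $2^{-r-\Delta}$. These contribute at most the first term. The remaining mass assigned to any one string has variance at most $2^{-2r-\Delta}$. Summing the standard deviations over the $2^r$ strings gives the second term.

*Comparison of the two runs.* Fix the past and an observation block for which (9) holds. Given $h$, the first $|v|$ pad bits are uniform in the real step. In the ideal step they are the first $|v|$ bits of $h(\mathbf U)$, shifted by $v$. Given any value of these bits that is possible in the ideal step, the two steps have the same law.

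The distance between the steps is therefore the distance of $|v|$ hash bits from uniform. It is zero if $v$ is empty. Otherwise, note that $-\frac1\ell\log\tau^\ell(\mathbf U|\mathbf z)$ concentrates at $H_{T_{\mathbf z}}(U|Z)$. Then (9) and (17), with $\Delta=\ell\eta/2$, show that the distance is $o(1)$. Coupling the $B$ steps one after another proves the first claim.

*Secrecy.* Work in the ideal run with $m$ and $\mathbf s$ fixed, and put $N=B\ell$. Let $\Theta_0$ be all shared randomness except $\kappa$, with the pads taken before overwriting. Let $\Gamma$ record the test channels, the payload lengths and the feedback. It takes $2^{o(\ell)}$ values. Let $\Xi$ consist of the overwritten pad bits. Its length $|\Xi|=\sum_t|v_t|$ is determined by $\Gamma$. The pair $(\Theta,F)$ is a function of $\kappa$ and $E=(\Theta_0,\Gamma,\Xi)$.

Let $\pi_\gamma$ be the product law of $\mathbf U=(\mathbf U_1,\dots,\mathbf U_B)$ given $\mathbf s$ when the test channels are fixed to those listed in $\gamma$. Then
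$$\mathbb P(\mathbf U=\mathbf u,\ \Gamma=\gamma\,|\,\Theta_0)\le\pi_\gamma(\mathbf u).$$
Indeed, both sides sum the same product law over $(\mathbf z,\mathbf x,\mathbf y)$, and the left side includes only outcomes that produce $\gamma$.

By (8), w.h.p.
$$-\log\pi_\Gamma(\mathbf U)\ge\sum_t\ell H_{T_{\mathbf s_t}}(U|S)-N\eta.$$
Counting the values of $(\Gamma,\Xi)$ shows that $P(\Gamma,\Xi|\Theta_0)\ge2^{-|\Xi|-N\eta}$, except with probability $2^{o(\ell)-N\eta}$. Together with (10), these bounds give, w.h.p.,
$$P(\mathbf U|E)\le\pi_\Gamma(\mathbf U)\,2^{|\Xi|+N\eta}\le2^{-N(R_K+\eta)}.$$
Applying (17) to $\kappa$ shows that the leakage vanishes in the ideal run. Passing to the real run changes it by at most twice the distance between the runs. Hence $\sigma\to0$. ∎
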